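# Approximate sufficiency implies small Bayesian coresets in regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian coresets rest on the premise that data with a small approximately sufficient statistic can be replaced by a small weighted subset. Existing guarantees assume considerably more: exponential family structure, strong log-concavity, or conditions that must be checked model by model. This work proves the premise for regression with smooth symmetric noise. Suppose the posterior can be recovered, on typical data, to squared Hellinger error $\epsilon$ from a summary with $e^K$ possible values. Then some coreset of size $M$ has Kullback–Leibler (KL) error $O_p(\epsilon+\kappa K^2/M)$, where $\kappa$ bounds the kurtosis of the regression functions. The parameter space is arbitrary, and the prior is subject only to mass and tail conditions. The dependence on $K$ is optimal up to logarithms. As applications, we obtain coresets of size independent of the number of observations $N$ for analytic Gaussian regression models, including singular neural networks, and a guarantee for uniform subsample-optimize methods with $N^{1/2+o(1)}$ draws. A two-parameter example shows that the exponent $1/2$ is sharp, and that the premise is false for binary responses.

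## 1 Introduction

Posterior sampling with $N$ observations usually costs at least $N$ operations per step. A *Bayesian coreset* [1] reduces this cost by keeping a few observations and reweighting them. The motivation for the method is redundancy: a large data set often has a small approximately sufficient statistic even when its posterior is far from normal [2, 3]. But a general statistic may be any function of the data and may be decoded in any way. A coreset must consist of actual observations and must be decoded by Bayes' rule. It is not clear that the existence of the first says anything about the second.

Current theory does not connect the two. Accurate coresets are known to exist when the log-likelihoods span a space of small dimension, or are smooth and strongly concave [4–6]. Campbell [2] gives a $\operatorname{polylog}N$ size bound for more general models. It is conditional on a subexponentiality constant and an alignment probability, whose general analysis is left open. The lower bounds for arbitrary coresets in [2, 7] are linear in the parameter dimension. Separately, the description length of approximately sufficient statistics has been determined for regular parametric families [8] and related to quantization of the posterior in general [9]. Those results do not produce subsets of the data.

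This article shows that in regression, redundancy does imply small coresets. The main result (Theorem 3.2) converts an arbitrary summary into a coreset. The summary needs no continuity or algebraic structure, and it has to be accurate only on typical data from the true distribution. Under the assumptions of Section 3,

- an approximately sufficient statistic of $B$ bits yields vanishing KL divergence at coreset sizes $M\gg\kappa(B^2+\log N)$ (Corollary 3.3);
- analytic regression models have accurate coresets of size independent of $N$, however singular the true parameter is (Corollary 4.2);
- subsample-optimize methods succeed with $N^{1/2+o(1)}$ uniform draws whenever the complexity parameters are $N^{o(1)}$, and all but $N^{o(1)}$ draws can be discarded before optimizing, given a pilot fit (Corollary 4.1);
- neither the square in Theorem 3.2 nor the exponent $1/2$ can be improved, and no such theorem holds for binary responses (Propositions 5.1 and 5.2).

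The coresets consist of observations with very small residuals. The value of such observations has been noticed in machine teaching of point estimators [10] and in data pruning [11]. The main new step here is an antithetic coupling, which removes almost all of the noise from a redundant data set while preserving its posterior. It builds on the transport couplings of Marton [12] and Talagrand [13], and is related in spirit to Eldan's analysis of low-complexity Gibbs measures [14]. All proofs are in Appendix A.

**Notation.** Limits are taken as $N\to\infty$, and everything except the noise distribution may depend on $N$. We write $\|\cdot\|$ for the Euclidean norm, $\|w\|_0$ for the number of nonzero entries of $w$, and $H^2(p,q)=1-\int\sqrt{pq}$ for the squared Hellinger distance. Positive constants $c,C$ may change from line to line.

## 2 Background

Let $\pi_0$ be a prior on a measurable space $\Theta$. Let $f:\Theta\to\mathbb R^N$ be a measurable map giving the mean responses at a fixed design. The data are
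$$y_n=f_n(\theta_0)+z_n,\qquad n=1,\dots,N,$$
where the $z_n$ are i.i.d. from a distribution $P$ with density $e^{-\rho}$. Set
$$g(\theta)=f(\theta)-f(\theta_0),\qquad \lambda(z,t)=\rho(z)-\rho(z-t).$$
For weights $w\in\mathbb R_+^N$, the coreset posterior is
$$\pi_w(d\theta)\propto e^{\ell_w(\theta)}\pi_0(d\theta),\qquad \ell_w(\theta)=\sum_n w_n\lambda(z_n,g_n(\theta)).$$
Here $\theta_0$ affects only an additive constant in $\ell_w$. Unit weights give the log-likelihood $\ell$ and posterior $\pi$.

A *subsample-optimize* method [2, 4–6] draws indices independently from a distribution on $\{1,\dots,N\}$. It then minimizes $\mathrm{KL}(\pi_w\|\pi)$ over weights supported on the draws.

We measure redundancy by quantizing the posterior, as in [9], but in the weaker Hellinger sense.

**Definition 2.1.** The posterior is *$(K,\epsilon)$-compressible* if there are at most $e^K$ nonrandom distributions $q_k$ on $\Theta$ such that
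$$\mathbb P\Big(\min_k H^2(\pi,q_k)\le\epsilon\Big)\to1 .$$

The $q_k$ may depend on the prior, the design and $\theta_0$. Any accurate approximation that can be stored in $K$ bits provides such a list, whether it is a Laplace approximation, a mixture or a normalizing flow. In particular, compressibility is necessary for coresets to work.

**Proposition 2.2.** Assume (A1) below and $\sup_{n,\theta}|f_n(\theta)|\le N^{O(1)}$. Suppose coresets of size $M$, with weights and responses bounded by $N^{O(1)}$, satisfy $\mathrm{KL}(\pi_w\|\pi)=o_p(1)$. Then the posterior is $(O(M\log N),o(1))$-compressible.

## 3 Upper bounds on approximation error

This section proves a converse to Proposition 2.2. The starting point is that one can approximate a posterior by approximating its geometric mean with a nearby posterior. The next lemma makes this precise for any model. It is a form of the variational identity for the Rényi divergence of order $1/2$ [15].

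**Lemma 3.1 (Basic midpoint bound).** Let $\pi^u,\pi^v,\bar\pi$ be the posteriors for log-likelihoods $\ell^u,\ell^v,\bar\ell$, and let $\Xi=\frac12(\ell^u+\ell^v)-\bar\ell$. For every distribution $p$ and every set $G$ of positive prior mass,
$$\mathrm{KL}(p\|\pi^u)\le 2\,\mathrm{KL}(p\|\bar\pi)+2\int|\Xi|\,dp+2\log\int_G e^{\Xi}d\bar\pi-2\log\int_G\sqrt{\pi^u\pi^v}.$$

The main theorem uses four assumptions. Let $\psi$ be a nondecreasing function with
$$|\lambda(z,t)|\le(1+|\rho'(z)|)\,\psi(|t|).$$
Under (A1), $\psi(t)=C(t+t^2)$ is always valid. For Student and Cauchy noise, so is $\psi(t)=C\log(1+t)$.

**(A1)** The function $\rho$ is even and $C^3$, its second and third derivatives are bounded, and $\rho(t)-\rho(0)\ge c\min\{t^2,1\}$.

**(A2)** For some $\kappa\ge1$ and all $\theta$, we have $\sum_n g_n^4\le\kappa\|g\|^4/N$.

**(A3)** For some $R\ge1$, with $m_0=\pi_0(\|g\|^2\le R)$, we have $\pi_0(\|g\|^2\le j^2R)\le j^Rm_0$ for all integers $j\ge2$.

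**(A4)** For some $\Lambda\ge0$, one of the following holds.

- (a) $N\int(1+\psi(\|g\|))\,d\pi_0\le m_0e^{\Lambda}$.
- (b) The noise is standard Gaussian, and the set of vectors $(g_n^2/\|g\|^2)_{n\le N}$, $g\neq0$, contains a $1/(32N)$-net in the maximum norm with at most $e^\Lambda$ elements.

Assumption (A1) covers Gaussian, logistic, Student and Cauchy noise. Assumption (A2) says that regression functions do not differ from the truth on only a tiny part of the design. If they lie in a linear space, it holds with $\kappa$ equal to $N$ times the largest leverage. Assumption (A3) is a prior mass ratio condition of the kind used in posterior contraction [16], and $R$ acts as a local dimension. Assumption (A4) controls tails. The multimodal Cauchy model of [2] satisfies all four with $\kappa=1$, $R=O(1)$ and $\Lambda=O(\log N)$.

**Theorem 3.2.** Suppose (A1–4) hold and the posterior is $(K,\epsilon)$-compressible, with $\epsilon\le1/20$, $K\ge R$ and $K\to\infty$. Let
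$$\kappa(K^2+\Lambda)=o(M),\qquad M\le N^{1/24},\qquad \tau=\frac{M^{3/2}}{\sqrt N},\qquad\alpha=\frac{M^3}{\sqrt N}.$$
Let $\mathcal U$ contain each index independently with probability $\alpha$, independently of the data. Then there are weights $w\ge0$, supported on at most $M$ elements of $\{n\in\mathcal U:|z_n|\le\tau\}$, such that
$$\mathrm{KL}(\pi_w\|\pi)\le48\,\epsilon+O_p\!\left(\frac{\kappa K^2}{M}\right).\tag{1}$$

The theorem also strengthens the sense of approximation, since the summary itself may have infinite KL error. The exponent $1/24$ has not been optimized.

The intuition is clearest for Gaussian noise. The summary divides noise vectors into cells, and a typical cell has probability $e^{-O(K)}$. By Talagrand's inequality, such a cell contains nearly opposite vectors $u,v$, whose midpoint $h$ has $\|h\|^2=O(K)$ instead of order $N$. Since $u$ and $v$ give nearly the same posterior, Lemma 3.1 shows that $h$ does too.

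The log-likelihood for the noise vector $h$ is $-\|g-h\|^2/2$. Its terms all have one sign, and their sum is $O(K)$ in the bulk of the posterior. Sampling $M$ terms, as in Maurey's empirical method [17], therefore gives error of order $K\sqrt{\kappa/M}$. Finally, actual observations with residuals of order $|h_n|+N^{-1/2}$ can stand in for the sampled terms.

When the parameter is drawn from the prior, approximate sufficiency itself supplies the prior mass condition. The argument adapts the connection between information and Hellinger neighbourhoods in [18].

**Corollary 3.3.** Let $\theta_0\sim\pi_0$. Assume (A1), assume (A2) for every $\theta_0$, and assume
$$\iint\psi(\|f(\theta)-f(\theta')\|)\,\pi_0(d\theta)\pi_0(d\theta')\le N^{O(1)}.$$
Suppose a statistic $T(y)$ takes at most $e^B$ values, $B\to\infty$, and
$$\mathbb E\,H^2\big(\pi,\ \mathbb P(\theta_0\in\cdot\mid T)\big)\to0.$$
If $\kappa(B^2+\log N)=o(M)$ and $M\le N^{1/24}$, then there are coresets of size at most $M$, supported as in Theorem 3.2, with $\mathrm{KL}(\pi_w\|\pi)=o_p(1)$.

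The condition on $T$ holds, for example, when the information it loses, $I(\theta_0;y\mid T)$, tends to zero.

## 4 Upper bound applications

### 4.1 Subsample-optimize coresets

The coreset in Theorem 3.2 lies inside a subsample that is drawn without reference to the summary. Optimizing weights on that subsample therefore competes with every summary, and none has to be known.

> **Algorithm 1: Screened subsample-optimize construction**
>
> 1. Obtain pilot fitted values $\hat f_n$, and draw $\mathcal U$ as in Theorem 3.2.
> 2. Set $\mathcal I=\{n\in\mathcal U:|y_n-\hat f_n|\le2\tau\}$.
> 3. Minimize $\mathrm{KL}(\pi_w\|\pi)$ over $w\ge0$ supported on $\mathcal I$.

Minimization is understood to be within $1/M$ of the infimum.

**Corollary 4.1.** Under the hypotheses of Theorem 3.2:

1. Subsample-optimize with $\lceil2M^3\sqrt N\rceil$ uniform draws satisfies (1).
2. If $\mathbb P(\max_n|\hat f_n-f_n(\theta_0)|\le\tau)\to1$, then Algorithm 1 satisfies (1) and $|\mathcal I|=O_p(M^{9/2})$.

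Both statements remain true if the optimization is constrained to $\|w\|_0\le M$.

Under the hypotheses of Corollary 3.3, one may instead take $\hat f=f(\hat\theta)$ for a single posterior draw $\hat\theta$. Algorithm 1 then has error $o_p(1)$, and $|\mathcal I|=O_p(M^{9/2})$.

No subexponentiality or alignment condition is needed.

### 4.2 Singular models

The next result includes neural networks of any fixed architecture with tanh, sigmoid or GELU activations. The true parameter may have redundant units and a degenerate Fisher information.

**Corollary 4.2.** Let $f_n(\theta)=\mathsf f(X_n,\theta)$, where $\Theta$ is a fixed compact box and $\mathsf f$ is a fixed real analytic function on a neighbourhood of $[0,1]^p\times\Theta$. Suppose that:

- the noise is standard Gaussian;
- the prior is fixed, with density bounded above and away from zero;
- the empirical distribution of the $X_n\in[0,1]^p$ converges weakly to a distribution with full support.

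Then for every fixed $\theta_0\in\Theta$ and every sequence $M\to\infty$, there are coresets of size at most $M$ with $\mathrm{KL}(\pi_w\|\pi)=o_p(1)$. For $M\le N^{1/24}$, Algorithm 1 with a least squares pilot and the constraint $\|w\|_0\le M$ returns such coresets.

Because $M$ may grow arbitrarily slowly, any fixed accuracy and confidence are attained with a size that does not depend on $N$.

## 5 Lower bounds on coreset size

### 5.1 The square is necessary

**Proposition 5.1.** For infinitely many $d$, and every multiple $N$ of $2(d^2-d+1)$, there is a Gaussian linear model with $2d$ parameters and the following properties.

1. It satisfies (A1–4) with $\kappa=4$, $R=2d$ and $\Lambda=O(d\log N)$.
2. As $d\to\infty$, its posterior is $(O(d\log d),1/d)$-compressible.
3. For every $A>0$ and all large $d$, every $w\geq 0$ with $\mathrm{KL}(\pi_w\|\pi)\le A$ has $\|w\|_0\ge c_Ad^2$, whatever the responses.

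Take $N$ to be of the order of a large fixed power of $d$, and $K\asymp d\log d$. Then sizes $M\gg K^2$ suffice by Theorem 3.2, while $M=\Omega(K^2/\log^2K)$ is necessary.

The factor $\kappa$ is also necessary, by the singleton example from the theory of teaching [19]. Split the design into $\kappa\le\sqrt N$ equal blocks. Give prior mass $1/2$ to the true function $0$, and spread the rest evenly over the block indicators. The posterior tends to a point mass at $0$. A coreset that misses half of the blocks gives $0$ probability at most $2/3$.

### 5.2 Small residuals are necessary

Consider the change-point model with independent priors
$$a\sim\mathrm{Unif}[-1,1],\qquad b\sim\mathrm{Unif}\{0,\dots,N\},\qquad f_n(a,b)=\begin{cases}a&n\le b,\\-a&n>b,\end{cases}$$
and true value $a=0$. In the *Gaussian version*, $y_n\sim\mathcal N(f_n,1)$. In the *binary version*, $y_n\in\{-1,1\}$ has likelihood $e^{y_nf_n}/(2\cosh f_n)$.

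**Proposition 5.2.** Both versions are $(K,o(1))$-compressible for every $K\to\infty$. The Gaussian version has coresets with error $o_p(1)$ at every size $M\to\infty$. However, $\inf_w\mathrm{TV}(\pi_w,\pi)\to1$ in probability when the infimum is taken over either of the following sets:

1. in the Gaussian version, all weights supported on $o(\sqrt N/\log^3N)$ draws with possibly data-dependent sampling probabilities at most $C/N$;
2. in the binary version, all weights with $\|w\|_0\le\sqrt N/\log^2N$.

In both cases the forward and reverse KL divergences tend to infinity.

Thus the polylogarithmic behaviour in [2, Sec. 6] can fail in a two-parameter model, and screening by residual repairs the failure. The binary version shows that compressibility cannot imply comparably small coresets for all likelihoods.

## 6 Conclusions

In the regression models studied here, the smallest accurate coreset is controlled by the description length of the posterior, and the cost of requiring actual observations is at most quadratic. That cost is sharp up to logarithms. The results have three main limitations. The upper bounds concern the reverse KL divergence, and hence total variation, but not the forward divergence. The coupling uses symmetry of the noise. Finally, as in [2], the cost of optimizing the weights is not analyzed.

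## A Proofs

**Proof of Proposition 2.2.** Record the selected indices, and round their weights and responses to multiples of $N^{-C}$. This gives $e^{O(M\log N)}$ possibilities. Since $|\rho'(t)|=O(|t|)$, for large $C$ the rounding changes $\sum_n w_n\rho(y_n-f_n(\theta))$ by $o(1)$ uniformly in $\theta$. It therefore changes $\pi_w$ by $o(1)$ in Hellinger distance. Conclude using $H^2\le\mathrm{KL}$ and the triangle inequality for $H$. ∎

**Proof of Lemma 3.1.** We may assume the right side is finite. With $Z^u,Z^v,\bar Z$ the normalizing constants,
$$\mathrm{KL}(p\|\pi^u)+\mathrm{KL}(p\|\pi^v)=2\,\mathrm{KL}(p\|\bar\pi)-2\int\Xi\,dp-2\log\frac{\bar Z}{\sqrt{Z^uZ^v}},$$
$$\int_G\sqrt{\pi^u\pi^v}=\frac{\bar Z}{\sqrt{Z^uZ^v}}\int_Ge^\Xi d\bar\pi .$$
Substitute the second identity into the first, and use $\mathrm{KL}(p\|\pi^v)\ge0$. ∎

From now on, let $x=\|g\|^2$, and let $L$ bound $|\rho''|$ and $|\rho'''|$. Put $\phi(t)=\min\{t^2,1\}$, except that $\phi(t)=t^2$ when (A4b) is used. Put $\Phi(g)=\sum_n\phi(g_n)$.

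**Lemma A.1.** Under (A1–2), with $z\sim P$ in the expectations:

1. $\mathbb Ee^{t\rho'(z)}\le e^{Lt^2/2}$ and $\mathbb E\rho'(z)=0$. Both $J=\mathbb E\rho''(z)$ and $J_0=\rho''(0)$ are positive.
2. $\mathbb Ee^{\lambda(z,t)/2}\le e^{-c\phi(t)}$, and $\lambda(z,t)\le Cz^2-c\phi(t)$ for all $z,t$.
3. $\Phi(g)\ge\frac12\min\{x,N/\kappa\}$.
4. If (A3) also holds, then $\int e^{-sx}d\pi_0\le m_0e^{C_sR}$ for every $s>0$.

*Proof.* (1) Taylor's theorem gives $-\rho(z)+t\rho'(z)\le-\rho(z-t)+Lt^2/2$. Exponentiate and integrate. Symmetry gives $\mathbb E\rho'=0$, integration by parts gives $J=\mathbb E(\rho')^2>0$, and (A1) gives $J_0>0$.

(2) The expectation is the Hellinger affinity between $P$ and its translate by $t$. It is continuous, is less than $1$ for $t\ne0$, and tends to $0$ at infinity. By Fatou's lemma it is at most $1-(J/8+o(1))t^2$ near zero. This proves the first bound. For Gaussian noise the affinity is $e^{-t^2/8}$. The second bound follows from (A1), $\rho(z)-\rho(0)\le Lz^2/2$, and $\phi(z-t)\ge\phi(t)/2-z^2$.

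(3) Since $\phi(t)\ge t^2-t^4/4$, (A2) proves the claim for $x\le N/\kappa$. For larger $x$, scale $g$ down.

(4) Splitting into shells and using $R\ge1$,
$$\int e^{-sx}d\pi_0\le m_0\sum_{j\ge1}j^Re^{-s(j-1)^2R}\le m_0\Big(\sum_{j\ge1}je^{-s(j-1)^2}\Big)^R.\qquad∎$$

**Proof of Theorem 3.2.** Fix $\delta>0$. Constants may depend on $\delta$ and $\rho$, and $N$ is taken large. We say that an event holds *w.h.p.* if its probability is at least $1-\delta-o(1)$. The number of such events used is an absolute constant, and we work on their intersection.

Put
$$\eta=\kappa K^2/M,\qquad x_*=c_*M/\kappa,\qquad G=\{x\le x_*\},\qquad F=\Theta\setminus G,$$
where $c_*\le1/8$ is a small constant chosen in Step 5. On $G$,
$$\sum_ng_n^4\le M^2/N,\qquad\max_n|g_n|\le M^{1/2}N^{-1/4},\qquad\Phi\ge x/2.\tag{2}$$
On $F$, we have $\Phi\ge x_*/2$.

Lemma A.1 gives $\int e^{-s\Phi}d\pi_0\le m_0e^{C_sK}$ for each fixed $s>0$. Under (A4a) this uses $e^{-sN/(2\kappa)}\le e^{-\Lambda}\le m_0$. Since $K+\Lambda=o(x_*)$, for any fixed $s,c,C>0$ we get
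$$\int_Fe^{-s\Phi}d\pi_0\le m_0e^{C_sK-sx_*/4},\qquad e^{C(K+\Lambda)-cx_*}\le\eta.\tag{3}$$

For a noise vector $u$, write $\ell^u=\sum_n\lambda(u_n,g_n)$. Let $Z^u$ and $\pi^u$ be its normalizing constant and posterior.

*Step 1: a copy of the noise that is independent of the candidate points.* Let $z'$ be an independent copy of $z$, and define
$$u_n=\begin{cases}z_n'&\text{if }n\in\mathcal U\text{ and }\min\{|z_n|,|z_n'|\}\le\tau,\\ z_n&\text{otherwise.}\end{cases}$$
The condition is symmetric in $z_n,z_n'$. Hence $(z,u)$ is exchangeable, and $u\sim P^N$.

Let $O_n=z_n$ if $n\in\mathcal U$ and $|z_n|\le\tau$, and let $O_n=*$ otherwise. Given any value of $O_n$ other than $*$, the variable $u_n=z_n'$ has law $P$. Its marginal law is $P$, so it also has law $P$ given $O_n=*$. Thus $u$ is independent of $O=(O_n)_{n\le N}$.

Put $\Gamma=\ell^u-\ell^z$. By construction,
$$\mathbb E\big[1\{u_n\ne z_n\}(1+|\rho'(u_n)|+|\rho'(z_n)|)\big]\le C\alpha\tau=CM^{9/2}/N.$$
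Combine this with $|\lambda(z,t)|\le|\rho'(z)t|+Lt^2/2$, with (2), and with Markov's inequality. The result is
$$\sup_G|\Gamma|\le CM^5N^{-1/4}\le C\eta\quad\text{w.h.p.},\qquad\mathbb E|\Gamma(\theta)|\le1+x\quad\text{for every }\theta.\tag{4}$$

*Step 2: cells.* With probability tending to one, $\max_n|\rho'(u_n)|\le\log N$, by Lemma A.1(1).

Let $\bar g$ be the prior mean of $g$ conditional on $x\le R$. Jensen's inequality gives
$$\log(Z^u/m_0)\ge\sum_n\rho'(u_n)\bar g_n-LR/2.$$
The sum has mean zero and variance at most $JK$. So $Z^u\ge m_0e^{-CK}$ with probability tending to one.

For each $q_k$ in Definition 2.1, Lemma A.1(2) and Cauchy–Schwarz give
$$\mathbb E\int_Fe^{\ell^u/2}\sqrt{\pi_0q_k}\le\Big(\int_Fe^{-2c\Phi}d\pi_0\Big)^{1/2}.$$
Sum over $k$, apply Markov's inequality with a factor $e^K$, and divide by $\sqrt{Z^u}$. By (3), with probability tending to one, $\int_F\sqrt{\pi^uq_k}\le\eta$ for every $k$. If also $H^2(\pi^u,q_k)\le\epsilon$, then
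$$\pi^u(F)\le\int(\sqrt{\pi^u}-\sqrt{q_k})^2+2\int_F\sqrt{\pi^uq_k}\le2\epsilon+2\eta .$$

Partition the noise vectors having all these properties into cells, according to the first $k$ with $H^2(\pi^u,q_k)\le\epsilon$. Discard the cells of probability below $e^{-2K}$, which loses probability at most $e^{-K}$. Any two vectors $u,v$ in one cell have $H^2(\pi^u,\pi^v)\le4\epsilon$, and hence
$$\int_G\sqrt{\pi^u\pi^v}\ge1-6\epsilon-2\eta.\tag{5}$$

*Step 3: antithetic coupling.* Condition on the retained cell containing $u$, and let $\mu$ be $P^N$ conditioned on that cell. Then $\mathrm{KL}(\mu\|P^N)\le2K$. All bounds below are uniform over cells.

Let $\mu_n(\cdot\mid u_{<n})$ be the successive conditional laws of $\mu$. Define a joint law of $(u,v)$ one coordinate at a time. Given the past, let
$$u_n\sim\mu_n(\cdot\mid u_{<n}),\qquad v_n\sim\mu_n(\cdot\mid v_{<n}),$$
coupled to maximize the probability that $u_n=-v_n$. Both marginals are $\mu$. Generate $v$ from its conditional law given the actual $u$, using fresh randomness. Then $(u,v)$ is still independent of $O$.

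Let $\nu_n$ be the average of the two conditional laws at step $n$, and let $b_n$ be the sum of their KL divergences from $P$. Convexity gives $\mathrm{KL}(\nu_n\|P)\le b_n$. Symmetry of $P$ and Pinsker's inequality give
$$\mathbb P(u_n\ne-v_n\mid\text{past})\le\sqrt{b_n}.$$
The chain rule gives $\mathbb E\sum_nb_n\le4K$, so $\sum_nb_n\le CK$ w.h.p.

Define the denoised log-likelihood by
$$\bar\lambda_n(t)=\int\lambda(z,t)\,\nu_n(dz),\qquad\bar\ell=\sum_n\bar\lambda_n(g_n).$$
Let $\bar\pi$, $\bar Z$ and $\Xi$ be as in Lemma 3.1 and its proof. For fixed $\theta$, $\Xi$ is the sum of the martingale differences $D_n-\mathbb E[D_n\mid\text{past}]$, where
$$D_n=\tfrac12\big(\lambda(u_n,g_n)+\lambda(v_n,g_n)\big).$$
Since $\rho'$ is odd, the linear terms cancel when $u_n=-v_n$. Therefore
$$|D_n|\le1\{u_n\ne-v_n\}\,|g_n|\log N+Lg_n^2,$$
$$V_\Xi:=\sum_n\mathbb E[D_n^2\mid\text{past}]\le C\log^2N\Big(\sum_nb_n\Big)^{1/2}\Big(\sum_ng_n^4\Big)^{1/2}+C\sum_ng_n^4 .$$
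In particular, by (A2),
$$\mathbb E|\Xi(\theta)|\le1+x\quad\text{for every }\theta.\tag{6}$$

On $G$, (2) gives $M^2\max_n|D_n|=o(1)$. Using $e^s\le1+s+s^2$ for $s\le1$, we find that $\exp(\pm M^2\Xi-M^4V_\Xi)$ has mean at most one. When $\sum_nb_n\le CK$, (2) also gives $M^4V_\Xi\le1$. Moreover, $\pi_0(G)\le m_0e^{CM}$ by Lemma A.1(4). Fubini's theorem and Markov's inequality now yield
$$\int_Ge^{M^2|\Xi|}d\pi_0\le m_0e^{CM}\quad\text{w.h.p.}\tag{7}$$

Let $h_n=\int\rho'\,d\nu_n$. Apply the entropy inequality $\int\varphi\,d\nu_n\le b_n+\log\int e^\varphi dP$ together with Lemma A.1. It gives
$$h_n^2\le2Lb_n,\qquad\bar\lambda_n(t)\le2b_n-c\phi(t).$$
Taylor's theorem gives $\bar\lambda_n(t)\ge h_nt-Lt^2/2$. Consequently
$$\|h\|^2\le CK,\qquad\bar\ell\ge-C(K+x),\qquad\bar Z\ge m_0e^{-CK},\qquad\frac{d\bar\pi}{d\pi_0}\le\frac{e^{CK-c\Phi}}{m_0}.\tag{8}$$
By (3), $\bar\pi(F)\le\eta$. Finally, Pinsker's inequality applied to the bounded function $\rho''$ gives
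$$\bar\lambda_n(t)=h_nt-\tfrac12Jt^2+O\big(\sqrt{b_n}\,t^2+|t|^3\big).\tag{9}$$

*Step 4: the weights.* Condition on $(u,v)$. With $a=\max\{1,8/J\}$, set
$$\tau_n=\min\{\tau,\ a(|h_n|+N^{-1/2})\},\qquad S=\sum_n\tau_n^2,\qquad p_n=\frac M4\Big(\frac{\tau_n^2}S+\frac1N\Big).$$
Then $1\le S\le CK$. Call $n$ *clipped* if $a(|h_n|+N^{-1/2})>\tau$. A clipped index has $|h_n|>\tau/(2a)$, so there are at most $CKN/M^3$ of them.

Since $\alpha=M^{3/2}\tau$, we have
$$p_n\le M\tau\tau_n\le\alpha P([-\tau_n,\tau_n]).$$
Select each $n\in\mathcal U$ with $|z_n|\le\tau_n$ independently, with probability $p_n/(\alpha P([-\tau_n,\tau_n]))$. Let $\xi_n$ indicate selection.

By Step 1, the selections and selected residuals are independent across $n$. Moreover $\xi_n\sim\mathrm{Bernoulli}(p_n)$, and a selected $z_n$ has law $P$ conditioned on $[-\tau_n,\tau_n]$. As $\sum_np_n=M/2$, at most $M$ points are selected w.h.p. If more are selected, or if $u$ lies in no retained cell, set $w=0$.

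Otherwise, put $s_n=0$ for clipped $n$, and $s_n=h_n/\mathbb E[\,|\rho'(z_n)|\mid\xi_n=1]$ for the other indices. The denominator is at least $J_0\tau_n/4$, because $\tau\to0$. Thus $|s_n|\le J/(2J_0)$. Define
$$w_n=\frac{\xi_n}{p_n}\Big(\frac J{J_0}+s_n\operatorname{sign}z_n\Big).$$
These weights lie between $c\,\xi_n/p_n$ and $C\xi_n/p_n$. On the selection window, $\rho'(z_n)$ has the sign of $z_n$. Symmetry and Taylor's theorem give
$$\mathbb E[w_n\lambda(z_n,t)]=h_nt\,1\{n\text{ not clipped}\}-\tfrac12Jt^2+O(\tau_nt^2+|t|^3).\tag{10}$$
Also, using Lemma A.1(2) for the second bound,
$$|w_n\lambda(z_n,t)|\le C\frac{\xi_n}{p_n}(\tau_n|t|+t^2),\qquad w_n\lambda(z_n,t)\le\frac{\xi_n}{p_n}\big(C\tau_n^2-c\phi(t)\big).\tag{11}$$
The variable $\sum_n\xi_n\tau_n^2/p_n$ has mean $S$. Hence, w.h.p. and simultaneously for all $\theta$,
$$\ell_w\le CK-c_1\Phi_w(g),\qquad\Phi_w(g):=\sum_n\frac{\xi_n}{p_n}\phi(g_n),\tag{12}$$
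for a constant $c_1\in(0,1]$.

*Step 5: the region $G$.* Let $\Delta=\ell_w-\bar\ell$. For fixed $\theta\in G$, put
$$\beta=\mathbb E\Delta,\qquad V=\sum_n\mathbb E\big[(w_n\lambda(z_n,g_n))^2\big].$$
By (9), (10), Hölder's inequality and (A2),
$$\begin{aligned}|\beta|&\le C\sum_n(\tau_n+\sqrt{b_n}+|g_n|)g_n^2+\sum_{n\text{ clipped}}|h_ng_n|\\&\le Cx\sqrt{\frac{\kappa(K+x)}N}+C\sqrt{Kx}\Big(\frac{\kappa K}{M^3}\Big)^{1/4}.\end{aligned}$$
By (11),
$$V\le C\sum_n\frac{\tau_n^2g_n^2+g_n^4}{p_n}\le C\,\frac{Kx+\kappa x^2}M.$$
Since $K+x\le M\le N/M$ and $\kappa K\le M$, we obtain
$$\beta^2+V\le Cr(x),\qquad r(x):=\kappa(K+x)^2/M.$$

By (11), every summand of $\ell_w$ is at most $CS/M=o(1)$. Independence and $e^s\le1+s+s^2$ therefore give $\mathbb Ee^{2\Delta}\le e^{2\beta+4V}$. Jensen's inequality gives $\mathbb Ee^\Delta\ge e^\beta$. So
$$\mathbb E(e^\Delta-1)^2\le(e^\beta-1)^2+e^{2\beta}(e^{4V}-1)\le Cr(x)e^{Cr(x)}.$$

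Integrate this over $G$ against $\bar\pi$. For any constant $C_1$, the part where $x\le C_1K$ contributes $O(\eta)$. On the rest, use $r(x)\le\eta(1+x)^2$ and $r(x)\le1+2c_*x$. By (2) and (8), its contribution is at most
$$\frac{\eta\, e^{CK}}{m_0}\int_{x>C_1K}(1+x)^2e^{-(c-Cc_*)x}d\pi_0 .$$
The constants $c,C$ here do not depend on $c_*$ or $C_1$. Choose $c_*$ small and then $C_1$ large. Lemma A.1(4) bounds this expression by $\eta$. Thus
$$\int_G(e^\Delta-1)^2d\bar\pi\le C\eta\quad\text{w.h.p.}\tag{13}$$
It follows that $\int e^\Delta d\bar\pi\ge\bar\pi(G)-C\sqrt\eta\ge1/2$. With (8) and (12), this gives $d\pi_w/d\pi_0\le e^{CK}/m_0$.

*Step 6: the region $F$.* We claim that w.h.p.
$$\int_F(\Delta_++|\Xi|+|\Gamma|)\,e^{\ell_w}d\pi_0\le m_0e^{C(K+\Lambda)-cx_*}\le\eta\bar Z.\tag{14}$$
The second inequality follows from (3) and (8).

For the first, take $g\ne0$ and let $\tilde g=g\sqrt{x_*/x}$. Use $e^{-s}\le1-s+s^2/2$ for $s\ge0$, together with $p_n\ge M/(4N)$. This gives
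$$\mathbb Ee^{-c_1\Phi_w(\tilde g)}\le\exp\Big(-\frac{c_1x_*}2+\frac{2c_1^2\kappa x_*^2}M\Big)\le e^{-c_1x_*/4}.\tag{15}$$

Suppose (A4a) holds. We have $|\rho'|\le\log N$ at the coordinates of $u$ and $v$, and $\nu_n$-almost everywhere. The same holds w.h.p. at the coordinates of $z$. With (12), this gives
$$\Delta_++|\Xi|+|\Gamma|\le N^2(1+\psi(\|g\|)).$$
On $F$ we have $\Phi_w(g)\ge\Phi_w(\tilde g)$. Now (12), (15), Markov's inequality and $N\le e^\Lambda$ prove (14).

Suppose instead that (A4b) holds. By (15), each point of the net satisfies $\sum_n\xi_ng_n^2/(p_nx)\ge1/8$, except with probability $e^{-c_1x_*/8}$. Since $\Lambda=o(x_*)$, this holds on the whole net w.h.p. Chebyshev's inequality gives $\sum_n\xi_n/p_n\le2N$ w.h.p. Hence $\Phi_w(g)\ge x/16$ for all $\theta$.

By (8) and (12), the left side of (14) is then at most
$$e^{CK}\int_F(K+x+|\Xi|+|\Gamma|)\,e^{-cx}d\pi_0 .$$
Average this last integral over all the randomness, setting $\Xi=0$ outside the retained cells. By (4), (6) and Lemma A.1(4), its mean is at most $m_0e^{CK-cx_*}$. Markov's inequality proves (14).

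*Step 7: conclusion.* Let $I=\int e^\Delta d\bar\pi\ge1/2$. Since $-I\log I\le1-I$,
$$\mathrm{KL}(\pi_w\|\bar\pi)\le\frac1I\int(\Delta e^\Delta-e^\Delta+1)\,d\bar\pi .$$
Bound the integrand by $(e^\Delta-1)^2$ on $G$, and by $1+\Delta_+e^\Delta$ on $F$. Then (13) and (14) give $\mathrm{KL}(\pi_w\|\bar\pi)\le C\eta$.

Both $\bar\pi$ and $\pi_w$ have density at most $e^{CK}/m_0$ with respect to $\pi_0$. By (7), the function $\exp(M^2|\Xi|1_G)$ has integral at most $e^{CM}$ under each. Jensen's inequality yields
$$\int_G|\Xi|\,d\pi_w\le C/M,\qquad\log\int_Ge^\Xi d\bar\pi\le C/M .$$
By (4) and (14), $\int(|\Xi|+|\Gamma|)\,d\pi_w\le C\eta$. Lemma 3.1 and (5) now give
$$\mathrm{KL}(\pi_w\|\pi^u)\le-2\log(1-6\epsilon-2\eta)+C\eta\le24\epsilon+C\eta .$$

It remains to return from $u$ to the observed noise $z$. We have
$$0\le\mathrm{KL}(\pi_w\|\pi^z)=\mathrm{KL}(\pi_w\|\pi^u)+\int\Gamma\,d\pi_w+\log\frac{Z^z}{Z^u}.\tag{16}$$
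So $\log(Z^u/Z^z)\le24\epsilon+C\eta$, except with probability $O(\delta)+o(1)$. The pair $(z,u)$ is exchangeable, so the same statement holds for $\log(Z^z/Z^u)$. Substituting in (16) gives
$$\mathrm{KL}(\pi_w\|\pi)\le48\epsilon+C\eta,$$
except with probability $O(\delta)+o(1)$. Since $\delta$ is arbitrary, (1) follows. ∎

**Proof of Corollary 3.3.** Let $q_t=\mathbb P(\theta_0\in\cdot\mid T=t)$ and $r=\max_t dq_t/d\pi_0$. Then $\int r\,d\pi_0\le e^B$, so
$$\mathbb E\,\pi(r>e^{2B})=\pi_0(r>e^{2B})\le e^{-B}.$$
Also, $\pi(d\pi/d\pi_0>4r)\le8H^2(\pi,q_T)$. Hence the set $E=\{d\pi/d\pi_0\le4e^{2B}\}$ satisfies $\mathbb E\,\pi(E)\to1$.

Given the data, $\theta_0$ has law $\pi$. So with probability tending to one, $\theta_0\in E$ and $\pi(E)\ge1/2$. Since $\ell(\theta_0)=0$, the first fact says that $Z=\int e^\ell d\pi_0\ge e^{-2B}/4$. Therefore
$$\frac12\le\pi(E)\le2e^BZ^{-1/2}\int e^{\ell/2}d\pi_0\le4e^{2B}\int e^{\ell/2}d\pi_0 .$$
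By Lemma A.1(2) and Markov's inequality, the last integral is at most $e^B\int e^{-c\Phi}d\pi_0$ with probability tending to one. Thus
$$\int e^{-c\Phi}d\pi_0\ge e^{-3B}/8$$
for a set of $\theta_0$ of prior probability tending to one.

Take $R=CB$ with $C$ large. On this set, Lemma A.1(3) gives
$$m_0\ge e^{-3B}/8-e^{-cR/2}\ge e^{-4B}\ge2^{-R},$$
which implies (A3). By Markov's inequality, we can remove a further set of vanishing prior probability so that two more properties hold uniformly on what remains. First, (A4a) holds with $\Lambda=O(B+\log N)$. Second, the posterior is $(B,\epsilon)$-compressible for some $\epsilon\to0$.

Theorem 3.2 with $K=R$ applies along every sequence of remaining values of $\theta_0$, and hence uniformly over them. ∎

**Proof of Corollary 4.1.** Draw a Poisson number of uniform indices, with mean $-N\log(1-\alpha)\sim M^3\sqrt N$. The set drawn has the law of $\mathcal U$. The number of draws is below $2M^3\sqrt N$ with probability tending to one. This proves the first claim.

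When the pilot error is at most $\tau$,
$$\{n\in\mathcal U:|z_n|\le\tau\}\subseteq\mathcal I\subseteq\{n\in\mathcal U:|z_n|\le3\tau\}.$$
The last set has mean size $O(N\alpha\tau)=O(M^{9/2})$, which proves the second claim. The weights from Theorem 3.2 satisfy the sparsity constraint in both cases.

In the setting of Corollary 3.3, $(\hat\theta,y)$ has the same law as $(\theta_0,y)$. So $\hat\theta$ may be treated as the true parameter. ∎

**Lemma A.2.** Suppose $\ell=z\cdot g-A(\theta)$, where $A$ is nonrandom and $x/4\le A\le x/2$, and suppose (A3) holds with $R=O(1)$. Suppose that for every $\delta>0$ there is $a<\infty$ with the following property. For every $\gamma\in(0,1)$, a set of noise vectors of probability at least $1-\delta$ can be divided into a number of classes bounded in $N$, such that
$$|z\cdot g|\le a\|g\|,\qquad|(z-z')\cdot g|\le\gamma\|g\|$$
for all $\theta$ and all $z,z'$ in one class. Then the posterior is $(K,o(1))$-compressible for every $K\to\infty$.

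*Proof.* For $z$ in a class, $Z^z\ge m_0e^{-a\sqrt R-R/2}$. Lemma A.1(4) then gives $\int e^{\|g\|}d\pi^z\le C_a$. For $z'$ in the same class, put $D=(z'-z)\cdot g$. Jensen's inequality gives
$$\int\sqrt{\pi^z\pi^{z'}}=\frac{\int e^{D/2}d\pi^z}{(\int e^Dd\pi^z)^{1/2}}\ge C_a^{-\gamma}.$$
Use one posterior from each class, with $\gamma$ small enough that $1-C_a^{-\gamma}\le\delta$. Let $\delta\to0$ slowly enough that there are at most $e^K$ classes. ∎

**Proof of Corollary 4.2.** Write $\mathsf g_\theta=\mathsf f(\cdot,\theta)-\mathsf f(\cdot,\theta_0)$. We may assume these functions are not all zero. Let
$$\mathcal S=\{\mathsf g_\theta/\|\mathsf g_\theta\|_\infty:\mathsf g_\theta\ne0\}.$$

*Compactness.* We use a Noetherian argument of the kind in [20]. At each $(X,\theta)$, the ring of analytic germs is Noetherian. So the ideal generated by all $X$-derivatives of $\mathsf g$, including order zero, is generated by those up to some order $k$. On a neighbourhood, each derivative of order $k+1$ is then a combination of these with analytic coefficients. Differentiating gives the same for all higher orders.

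By compactness of the domain, there is a single $k$ with $\|\mathsf g_\theta\|_{C^m}\le C_m\|\mathsf g_\theta\|_{C^k}$ for all $m$ and $\theta$. Combine this with the interpolation inequality
$$\|\varphi\|_{C^k}\le\gamma\|\varphi\|_{C^{k+1}}+C_\gamma\|\varphi\|_\infty$$
for small $\gamma$. It follows that $\mathcal S$ is bounded in every $C^m$, and so is relatively compact in every $C^m$.

*Assumptions.* The empirical means of $\varphi^2$ converge uniformly over the closure of $\mathcal S$. Their limits are bounded away from zero, since the limiting design has full support. Thus, uniformly in $\theta$ for large $N$,
$$\|g\|^2\asymp N\|\mathsf g_\theta\|_\infty^2\asymp NQ(\theta),\qquad Q(\theta):=\int_{[0,1]^p}\mathsf g_\theta^2 .$$
Together with compactness, this gives (A2) and (A4b) with $\kappa,\Lambda=O(1)$.

The function $Q$ is analytic, nonnegative, not identically zero, and vanishes at $\theta_0$. For such a function on a compact box,
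$$\int_\Theta e^{-tQ}d\theta\sim Ct^{-\zeta}(\log t)^{m-1}\qquad(t\to\infty)$$
for some $\zeta>0$ and integer $m\ge1$ [21, 22]. By Karamata's Tauberian theorem, the volume of $\{Q\le s\}$ is regularly varying at zero. Hence $\pi_0(Q\le4s)\le C\pi_0(Q\le s)$ for all $s>0$. Iterating gives (A3) with $R=O(1)$.

*Compressibility.* Consider the Sobolev space $W^{s,2}([0,1]^p)$ for an integer $s>p/2$. Point evaluations are uniformly bounded functionals on it. Therefore the random functional
$$\varphi\mapsto N^{-1/2}\sum_nz_n\varphi(X_n)$$
has bounded mean squared norm. The set $\mathcal S$ is relatively compact in this space. On the event that the functional has norm at most a given constant, classify $z$ by the rounded values of the functional on a fine finite net of $\mathcal S$. This verifies the hypothesis of Lemma A.2.

We may assume $M\le N^{1/24}$, and apply Theorem 3.2 with $K=M^{1/4}$. A least squares estimate satisfies $\|g\|^2\le2z\cdot g=O_p(1)\|g\|$. Its maximum error is thus $O_p(N^{-1/2})=o_p(\tau)$, and Corollary 4.1 applies. ∎

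**Proof of Proposition 5.1.** Let $d-1$ be prime and $D=d^2-d+1$. Singer's theorem [23] gives a set $\mathcal D\subset\mathbb Z_D$ of size $d$ such that each nonzero residue has exactly one representation as a difference of two elements of $\mathcal D$.

Give $\theta\in\mathbb C^{\mathcal D}\cong\mathbb R^{2d}$ the standard Gaussian prior, take $\theta_0=0$, and put
$$F_\theta(t)=\sum_{k\in\mathcal D}\theta_ke^{2\pi ikt/D}.$$
For each $t\in\mathbb Z_D$, observe each of $\operatorname{Re}F_\theta(t)$ and $\operatorname{Im}F_\theta(t)$ exactly $N/(2D)$ times, with standard Gaussian noise.

Orthogonality gives $\|g\|^2=N\|\theta\|^2/2$. Uniqueness of differences gives $\sum_t|F_\theta(t)|^4\le2D\|\theta\|^4$, so (A2) holds with $\kappa=4$. The prior density decreases radially, which gives (A3) with $R=2d$. Since $m_0\ge(c/N)^d$, (A4a) holds with $\Lambda=O(d\log N)$.

The posterior is Gaussian with precision $(1+N/2)I$. Its standardized mean lies in a ball of radius $2\sqrt d$ with probability tending to one. A $d^{-1/2}$-net of that ball has $e^{O(d\log d)}$ points, which proves compressibility.

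Let $\gamma_j$ be the eigenvalues of the precision of $\pi_w$, divided by $1+N/2$. If $\mathrm{KL}(\pi_w\|\pi)\le A$, then
$$\sum_j(\gamma_j^{-1}-1+\log\gamma_j)\le2A,$$
and so $\sum_j(\gamma_j-1)^2\le C_A$. Thus the quadratic form $\sum_nw_nf_n(\theta)^2$ is within $C_AN$ of $N\|\theta\|^2/2$ in Frobenius norm.

The same holds for its average over $\theta$ and $i\theta$. That average is $\frac12\sum_tW(t)|F_\theta(t)|^2$, where $W(t)$ is the total weight at $t$. Its Hermitian matrix has entries $\frac12\widehat W(k-k')$, where $\widehat W(j)=\sum_tW(t)e^{2\pi ijt/D}$. Every nonzero frequency occurs among the differences $k-k'$, so
$$d\,(\widehat W(0)-N)^2+\sum_{j\ne0}|\widehat W(j)|^2\le C_AN^2 .$$
For large $d$ this forces $\widehat W(0)\ge N/2$. By Cauchy–Schwarz and Parseval's identity,
$$\frac{D\,\widehat W(0)^2}{\|w\|_0}\le D\sum_tW(t)^2=\sum_j|\widehat W(j)|^2\le(1+4C_A)\widehat W(0)^2 .$$
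Hence $\|w\|_0\ge D/(1+4C_A)$. ∎

**Proof of Proposition 5.2.** In both versions,
$$\ell_w(a,b)=aS_w(b)-WA(a),\qquad S_w(b)=\sum_{n\le b}w_ny_n-\sum_{n>b}w_ny_n,\qquad W=\sum_nw_n.$$
Here $A(a)$ is $a^2/2$ or $\log\cosh a$, so $a^2/4\le A(a)\le a^2/2$ on $[-1,1]$.

We have $g_n^2=a^2$ for all $n$. Thus (A2) and (A3) hold with $\kappa=R=1$, and the Gaussian version satisfies (A4b) with $\Lambda=0$. Write $S_1$ for $S_w$ with unit weights. By Donsker's theorem, the rescaled paths $S_1/\sqrt N$ are tight in the uniform norm, so Lemma A.2 applies. Together with Theorem 3.2, this proves the positive claims.

Put $s=(\log N)^{1/4}$, $r=s/\sqrt N$ and $E=\{|a|\le r\}$. Since $\max_b|S_1(b)|=O_p(\sqrt N)$,
$$\pi(E^c)\le\frac{\int_{|a|>r}\exp\big(|a|\max_b|S_1(b)|-Na^2/4\big)\,da}{\int_{-1}^1e^{-Na^2/2}\,da}=o_p(1).$$
We show that $\pi_w(E)\to0$ uniformly over all weights with
$$Q_w:=\sum_{n:\,w_n>0}\frac1{|y_n|}\le\frac{\sqrt N}{\log^2N}.\tag{17}$$

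First suppose $W\le(sr)^{-2}$. Given $b$, the density of $|a|$ under $\pi_w$ is proportional to $\cosh(aS_w(b))e^{-WA(a)}$. The first factor increases in $|a|$, and the second lies in $[e^{-1/2},1]$ for $|a|\le sr$. Therefore $\pi_w(E)\le e^{1/2}/s$.

Now suppose $W>(sr)^{-2}$, and let $S^*=\max_b|S_w(b)|$. The increments of $S_w$ are $2w_ny_n$, so $w_n|y_n|\le S^*$ and $W\le S^*Q_w$. By (17),
$$rS^*\ge(\log N)^{5/4},\qquad8rQ_w\le1.$$
On $E$ we have $\ell_w\le rS^*$. At a maximizing $b$, for $a$ of the appropriate sign with $3r\le|a|\le4r$,
$$\ell_w\ge3rS^*-8r^2W\ge2rS^*.$$
This region has prior mass $r/(2(N+1))$, while $E$ has prior mass $r$. Hence $\pi_w(E)\le2(N+1)e^{-rS^*}\to0$.

It remains to check (17). In the binary version, $Q_w=\|w\|_0$. In the Gaussian version, take $m$ draws $I_1,\dots,I_m$ with probabilities at most $C/N$. Then
$$\mathbb E\sum_{j\le m}\min\{|y_{I_j}|^{-1},N\}\le Cm\log N,\qquad\mathbb P\Big(\min_{j\le m}|y_{I_j}|<1/N\Big)\le Cm/N .$$
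If $m=o(\sqrt N/\log^3N)$, then with probability tending to one, (17) holds for every $w$ supported on the draws.

In both cases the total variation distance tends to one uniformly over the stated weights, which forces both KL divergences to infinity. ∎
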